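# A rotation dichotomy for inertial acceleration of accretive inclusions in uniformly convex and $q$-uniformly smooth spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $M$ be an $m$-accretive operator on a uniformly convex and $q$-uniformly smooth real Banach space. We determine when inertia, relaxation and anchoring can improve on the residual rate $1/n$ of Halpern's iteration. We consider resolvent methods with prescribed coefficients, and rates that are uniform in the starting point, the step size and the right-hand side. If the graph of $M$ contains arbitrarily accurate rescaled copies of a plane rotation, the best rate has order exactly $1/n$. For every other $M$ it is $O(n^{-1-\nu})$ for some $\nu>0$, which we do not compute. The faster rate is attained by a Halpern-type algorithm with long-memory inertia, whose stage outputs converge strongly. When $M=A+B$, with $A$ Lipschitz accretive and $B$ $m$-accretive, the algorithm uses only values of $A$ and resolvents of $B$. It applies, for example, to completely accretive subdifferentials in $L^p$, $1<p<\infty$.

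**Keywords:** accretive operator; acceleration; Halpern iteration; inertial method; splitting method

**Mathematics Subject Classification:** 47H06, 47J25, 65J15

## 1. Introduction

Given accretive operators $A:E\to E$ and $B:E\to2^E$ on a real Banach space $E$, we study the problem

$$\text{find } z\in E \text{ with } 0\in Mz,\qquad M:=A+B. \tag{1.1}$$

Its basic solution method is the forward-backward iteration $x_{n+1}=J^B_\lambda(x_n-\lambda Ax_n)$, where $J_\lambda^B=(I+\lambda B)^{-1}$ (see [20]). For convex minimization in Hilbert spaces, Nesterov's inertial step improves the rate for the objective values from $1/n$ to $1/n^2$ (see [4]).

An accretive operator usually has no objective function. Dechboon, Adamu and Kumam [12] asked whether acceleration by inertia and relaxation can nevertheless be carried over to accretive operators. In uniformly convex and $q$-uniformly smooth spaces they proposed the scheme

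$$\begin{cases}y_n=x_n+\alpha_n(x_n-x_{n-1}),\\ v_n=\beta_nu+(1-\beta_n)J^B_{\lambda_n}(y_n-\lambda_nAy_n),\\ x_{n+1}=(1-\theta_n)x_n+\theta_n(\gamma_ny_n+(1-\gamma_n)v_n).\end{cases}\tag{1.2}$$

Their strong convergence theorem requires $\sum\alpha_n\|x_n-x_{n-1}\|<\infty$ and gives no rate. The effect of the parameters on speed is examined numerically, in a subspace of $\ell_4$.

Any claim of acceleration has to be compared with Halpern's iteration [13], which uses an anchor and no inertia. Sabach and Shtern [22] and Contreras and Cominetti [10] give the following bound.

**Theorem 1.1.** *Let $T$ be a nonexpansive self-map of a normed space, with a fixed point $z$. If $y_1=u$ and $y_{k+1}=\frac2{k+2}u+\frac k{k+2}Ty_k$, then $\|y_n-Ty_n\|\le8\|u-z\|/n$.*

Park and Ryu [19] showed that this order is optimal over all nonexpansive maps.

**Theorem 1.2.** *For every deterministic method that starts at $u$ and outputs $y$ after $n-1$ evaluations, there is a nonexpansive map $T$ on a Euclidean space, with a fixed point $z\ne u$, such that $\|y-Ty\|\ge2\|u-z\|/n$.*

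Later work improves the constant in normed spaces [16]. In Hilbert spaces, the rate $o(1/n)$ is available along each individual trajectory [6, 7], and it can be combined with strong convergence [28].

Larger gains use more structure. For linear problems they come from polynomial approximation on the spectrum [18], which also gives local results for smooth nonlinear problems [3]. Lee, Ryu and Yun [15] accelerate strongly monotone problems when a gradient part and a monotone remainder can be evaluated separately.

**Remark 1.1.** Theorem 1.2 says that some operators cannot be accelerated, and convex minimization shows that some can. The results above do not locate the boundary between them.

**Question 1.** *For which accretive operators can inertia and relaxation improve on Halpern's rate?*

We answer this question in uniformly convex and $q$-uniformly smooth spaces, the setting of [12]. Our results are as follows.

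(1) Let $\mathcal R_n(M)$ be the best residual bound for $n$ resolvent steps with prescribed coefficients, uniformly in the starting point, the step size and the right-hand side. For every $m$-accretive $M$, either
$$\frac1{6n}\le\mathcal R_n(M)\le\frac8n\ \text{ for all }n,\qquad\text{or}\qquad \mathcal R_n(M)=O(n^{-1-\nu})\ \text{ for some }\nu>0.$$
The first case occurs exactly when the graph of $M$ contains arbitrarily accurate copies of a plane rotation (Theorem 3.2). No potential, differentiability or strong accretivity is assumed. To our knowledge, this alternative is also new in Hilbert spaces.

(2) In the second case, if $A$ is Lipschitz, $B$ is $m$-accretive and (1.1) is solvable, an inertial splitting algorithm attains the rate $n^{-1-\nu}$. The outputs of its stages converge strongly to a solution (Theorem 3.1).

(3) We verify the second case for several classes, including completely accretive subdifferentials in $L^p$, $1<p<\infty$. There $\nu$ depends only on $p$ (Proposition 4.1).

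The proof has two parts. We first show that, without rotations, proximal point orbits satisfy a Hölder estimate at every scale. We then use this estimate to show that $n$ inertial steps approximate $n$ proximal steps that are $n^\nu$ times longer.

Several earlier ideas enter. Dafermos and Slemrod [11] and Bruck [9] showed that nonexpansive dynamics are affine where they preserve distances. The rescaling argument is modelled on Simon's proof of Schauder estimates [23]. The algorithm uses Tseng's correction step [25], and its nested anchors are a form of recursive regularization [1].

Section 2 contains definitions and tools, Section 3 the algorithm and the main theorems, and Section 4 the examples.

## 2. Preliminaries

We identify operators with their graphs and write $\Delta x_k=x_k-x_{k-1}$. An operator $M$ is

- *accretive* if $\|x-x'\|\le\|x-x'+t(g-g')\|$ for all $(x,g),(x',g')\in M$ and $t>0$. Equivalently, $\langle g-g',\phi\rangle\ge0$ for some $\phi\in E^*$ with $\|\phi\|\le1$ and $\langle x-x',\phi\rangle=\|x-x'\|$;
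- *$m$-accretive* if, in addition, $I+tM$ is onto for all $t>0$. Then $J_t^M=(I+tM)^{-1}$ is nonexpansive.

The sum of a Lipschitz accretive map on $E$ and an $m$-accretive operator is $m$-accretive. If $M$ is $m$-accretive, $\mu>0$ and $c\in E$, then $N=M+\mu(I-c)$ has a unique zero $z$, and

$$\operatorname{Lip}(J^N_t)\le(1+t\mu)^{-1},\qquad \mu\|x-z\|\le\|v\|\quad\text{for }v\in Nx. \tag{2.1}$$

**Lemma 2.1.** [26] *Let $E$ be $q$-uniformly smooth, $1<q\le2$, with generalized duality map $j_q$. There is $\kappa_q>0$ such that*
$$0\le\|x+y\|^q-\|x\|^q-q\langle y,j_qx\rangle\le\kappa_q\|y\|^q\qquad(x,y\in E).$$

These inequalities give $q\langle h,j_q(x+y)-j_qx\rangle\le\kappa_q\|y+h\|^q$. Taking the supremum over $\|h\|=\|y\|$, we obtain

$$\|j_q(x+y)-j_qx\|\le2^q\kappa_q\|y\|^{q-1}. \tag{2.2}$$

**Lemma 2.2.** [21] *If $E$ is uniformly smooth and $M$ is $m$-accretive with a zero, then for each $u\in E$, $J_t^Mu$ converges strongly to a zero of $M$ as $t\to\infty$.*

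**Lemma 2.3.** (Gelfand; see [2, Section 4.4]) *Let $G$ generate a strongly continuous group of isometries on a complex Banach space. If the group is not constantly the identity, then $G$ has a nonzero spectral value. Every spectral value of $G$ is purely imaginary and is an approximate eigenvalue.*

**Lemma 2.4.** (cf. [9]) *Let $S$ be a nonexpansive self-map of a strictly convex space that preserves distances on a set $D$. Then $S(\sum t_ix_i)=\sum t_iSx_i$ for every convex combination of points $x_i\in D$.*

*Proof.* For two points this follows from strict convexity. For more points, put
$$y=(t_1+t_2)x_1+\sum_{i\ge3}t_ix_i,\qquad y'=(t_1+t_2)x_2+\sum_{i\ge3}t_ix_i.$$
By induction the formula holds at $y$ and $y'$, so $\|Sy-Sy'\|=\|y-y'\|$. Now apply the two-point case to $y,y'$. ∎

**Lemma 2.5.** (cf. [27]) *Let $a,b>0$ and $a+b>1$. Suppose that $\eta_k\in E$ and $\phi_k\in E^*$ satisfy $\|\eta_k-\eta_i\|\le K_1|k-i|^a$ and $\|\phi_k-\phi_i\|\le K_2|k-i|^b$ for $0\le i,k\le l$. Then*
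$$\Big|\sum_{k=1}^l\langle\Delta\eta_k,\phi_k-\phi_0\rangle\Big|\le\frac{K_1K_2\,l^{a+b}}{1-(2/3)^{a+b-1}}.$$

*Proof.* The case $l=1$ is clear. Put $Y(i,j)=\sum_{i<k\le j}\langle\Delta\eta_k,\phi_k-\phi_i\rangle$. For $l\ge2$ and $m=\lfloor l/2\rfloor$,
$$Y(0,l)=Y(0,m)+Y(m,l)+\langle\eta_l-\eta_m,\phi_m-\phi_0\rangle.$$
Since $m^{a+b}+(l-m)^{a+b}\le(2/3)^{a+b-1}l^{a+b}$, the claim follows by induction. ∎

We give the complexification $E_{\mathbb C}$ the norm $\|h\|=\max_{|\zeta|=1}\|\operatorname{Re}(\zeta h)\|$. The model for the next definition is the operator $\zeta\mapsto\mathrm i\zeta$ on the unit disc.

**Definition 2.1.** An *$\varepsilon$-rotation* of $M$ consists of $\sigma>0$, $z,f\in E$ and $h\in E_{\mathbb C}\setminus\{0\}$ such that, for each complex $\zeta$ with $|\zeta|\le1$, some $(x,g)\in M$ satisfies
$$\|x-z-\operatorname{Re}(\zeta h)\|+\|\sigma(g-f)-\operatorname{Re}(\mathrm i\zeta h)\|\le\varepsilon\|h\|.$$
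We call $M$ *rotation-free* if, for some $\varepsilon>0$, it has no $\varepsilon$-rotation.

**Remark 2.1.** For fixed $\varepsilon$, the class of $m$-accretive operators with no $\varepsilon$-rotation is invariant under $M\mapsto\lambda M(a+b\,\cdot)-f$, where $\lambda,b>0$ and $a,f\in E$.

An $\varepsilon$-rotation of an $m$-accretive $M$ satisfies, for $t>0$ and $|\zeta|\le1$,

$$\Big\|J^{M-f}_{t\sigma}\big(z+\operatorname{Re}(\zeta h)\big)-z-\operatorname{Re}\frac{\zeta h}{1+\mathrm it}\Big\|\le(2+t)\varepsilon\|h\|. \tag{2.3}$$

Indeed, let $(x,g)$ correspond to $\zeta/(1+\mathrm it)$. The resolvent sends $x+t\sigma(g-f)$ to $x$, and this argument is within $(1+t)\varepsilon\|h\|$ of $z+\operatorname{Re}(\zeta h)$.

**Definition 2.2.** An *$n$-step linear method* is given by numbers $t_k\in(0,1]$ and $c_{ki}\in\mathbb R$. For the inclusion $f\in Mz$, a starting point $u$ and a step size $\lambda>0$, it computes
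$$y_k=u+\sum_{i<k}c_{ki}(x_i-u),\qquad x_k=J^{M-f}_{t_k\lambda}y_k\qquad(1\le k\le n).$$
Its residual is $g=(y_n-x_n)/(t_n\lambda)\in Mx_n-f$. Its *bound* on $M$ is the least $C$ such that
$$\lambda\|g\|\le C\|u-z\|\qquad\text{for all }\lambda>0,\ u\in E,\ (z,f)\in M.$$
Let $\mathcal R_n(M)$ be the infimum of these bounds over all $n$-step linear methods. Let $\mathcal P_n(M)$ be the bound of the proximal point method, for which $t_k=1$ and $y_{k+1}=x_k$.

The coefficients may be chosen with knowledge of $M$ and $n$. Any number of inertial, relaxation and anchor terms is allowed. In particular, the definition covers (1.2) when $A=0$, $x_0=x_1=u$ and the parameters are prescribed.

## 3. Long-memory inertial Halpern-type splitting algorithm

**Assumption 3.1.**

(i) $E$ is uniformly convex and $q$-uniformly smooth, $1<q\le2$.

(ii) $A:E\to E$ is accretive and $L$-Lipschitz, $B$ is $m$-accretive, $M=A+B$, and $\Omega=M^{-1}0\neq\emptyset$.

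(iii) $M$ has no $\varepsilon$-rotation, for a given $\varepsilon>0$.

(iv) $0<\nu\le\nu_0$, $\lambda>0$ and $\lambda L\le\nu/2$, where $\nu_0\le1/4$ is the constant of Lemma 3.3.

The inverse strongly accretive operators of [12] are Lipschitz, so they are allowed in (ii). Put
$$\alpha_i=i^{-\nu}-(i+1)^{-\nu}\quad(i\ge1),\qquad \mu_j=16^{-j}\nu\quad(j\ge0).$$
Let $n_0$ be the least integer with $(1-\nu/2)^{n_0-1}\le\nu/4$, and let $n_j=\lceil(2^{14}/\mu_j)^{1/(1+\nu)}\rceil$ for $j\ge1$.

**Algorithm 3.1.** *The inertial run $\mathsf I(n,\mu,c,a)$, with anchor $c$ and starting point $a$.*

**Step 0.** Put $F=\lambda A+\mu(I-c)$ and $w_k=a$ for $k\le0$.

**Step 1.** For $k=1,\dots,n$, compute
$$\begin{cases}y_k=w_{k-1}+\sum_{i\ge1}\alpha_i(w_{k-i}-w_{k-i-1}),\\ x_k=J^B_\lambda(y_k-Fy_k),\\ w_k=x_k-Fx_k+Fy_k.\end{cases}$$

**Step 2.** Return $x_n$.

**Algorithm 3.2.** *The complete method, with starting point $u$.*

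**Step 0.** Let $\mathsf S_0(c,a)$ be the result of $n_0$ iterations, starting from $a$, of
$$x\mapsto J_\lambda^B\big(\nu c+(1-\nu)x-\lambda Ax\big).$$

**Step 1.** For $j\ge1$, define $\mathsf S_j(c,a)$ by
$$a_1=\mathsf S_{j-1}\Big(\frac{c+15a}{16},a\Big),\qquad a_2=\mathsf I(n_j,\mu_j,c,a_1),\qquad \mathsf S_j(c,a)=\mathsf S_{j-1}\Big(\frac{c+15a_2}{16},a_2\Big).$$

**Step 2.** Put $u_{-1}=u$ and compute $u_j=\mathsf S_j(u,u_{j-1})$ for $j=0,1,\dots$.

**Remark 3.1.** The inertial weights sum to one, and they discretize a fractional derivative of order $1+\nu$. No summability safeguard is imposed on the iterates. Each step uses one resolvent of $B$ and at most two values of $A$.

Every output $x$ of $\mathsf S_j$ is the value $J^B_\lambda y$ of its last resolvent call. It therefore comes with the residual
$$\rho(x):=y-x+\lambda Ax\in\lambda Mx.$$

We begin with the consequence of the absence of rotations. It does not require smoothness of $E$.

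**Lemma 3.1.** *Let $E$ be uniformly convex, let $M$ be $m$-accretive with no $\varepsilon$-rotation, and let $0<s<1$. There is $C_s$ such that, for every $\mu\ge0$, every orbit $p_k=(I+M+\mu I)^{-k}p_0$ satisfies*
$$\|p_n-p_{n-m}\|\le C_s(m/n)^s\operatorname{diam}\{p_0,\dots,p_n\}\qquad(1\le m\le n).$$
*The constant depends only on $s$, $\varepsilon$ and a positive lower bound for the modulus of convexity.*

*Proof.* Suppose that there is no such constant. We shall construct an $\varepsilon$-rotation.

*Step 1: almost rigid orbits.* For each integer $r\ge1$, take a counterexample to the constant $(8r^5)^s$, in a space $E_r$ with the given convexity bound. Choose $1\le m\le k\le n$ maximizing $(k/m)^s\|p_k-p_{k-m}\|$, and put $b=\|p_k-p_{k-m}\|>0$. Since $b$ is at most the diameter, $k\ge8r^5m$. By maximality,
$$\|p_j-p_i\|\le2b\,(|j-i|/m)^s\qquad(k/2\le i,j\le k).$$
For each $l$, the distance $\|p_{j+l}-p_j\|$ is nonincreasing in $j$. In particular, $\|p_{j+m}-p_j\|\ge b$ for $j\le k-m$.

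The function
$$\Sigma(j)=\frac1b\sum_{i=1}^{r^2}\|p_{j+\lfloor im/r\rfloor}-p_j\|$$
is nonincreasing and takes values in $[0,2r^3]$ for $k/2\le j\le k-rm$. This range contains $r^4$ consecutive intervals of length $2rm$ with integer endpoints. On one of them, with midpoint $j_0$, the function $\Sigma$ drops by at most $2/r$, and hence so does each of its terms.

Write $m_r=m$ and $x^r_i=(p_{j_0+i}-p_{j_0})/b$ for $-rm\le i\le2rm$. Whenever the indices lie in this range,

$$\|x_i^r-x_j^r\|\le2(|i-j|/m)^s,\qquad\|x^r_{i+m}-x^r_i\|\ge1. \tag{3.1}$$

Every integer in $[0,rm]$ is within $m/r$ of some $\lfloor im/r\rfloor$ with $0\le i\le r^2$. Therefore

$$\big|\,\|x^r_{i+l}-x^r_i\|-\|x^r_l-x^r_0\|\,\big|\le\frac2r+\frac4{r^s}\le\frac6{r^s}\qquad(|i|\le rm,\ 0\le l\le rm). \tag{3.2}$$

The rescaled sequence is an orbit of $T_r=(I+N_r/m)^{-1}$, where
$$N_r=M_r+\mu_r'I,\qquad M_r=\frac mb\big(M(p_{j_0}+b\,\cdot)+\mu p_{j_0}\big),\qquad\mu_r'=m\mu.$$
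By Remark 2.1, $M_r$ has no $\varepsilon$-rotation. The map $T_r^m$ is $(1+\mu_r')^{-1}$-Lipschitz. Applying it to $x_0^r,x_m^r$ and using (3.1) and (3.2), we get $\mu_r'\le6r^{-s}$.

*Step 2: the limit curve.* Fix a free ultrafilter $\mathcal U$ on the positive integers, and take all limits in $r$ along $\mathcal U$. The ultraproduct $\hat E$ of the spaces $E_r$ is uniformly convex. Let $\hat M$ consist of the pairs $([x_r],[g_r])$ represented by bounded sequences with $g_r\in M_rx_r$. Since $\mu_r'\to0$, using $N_r$ in place of $M_r$ gives the same graph.

Suppose that $m_r$ has a finite limit. Put $d_i=[x^r_{i+1}-x^r_i]$ for $i\in\mathbb Z$. By (3.2) these vectors have equal norms, and accretivity gives $\|d_i\|\le\|(d_i+d_{i-1})/2\|$. By strict convexity they are all equal. This contradicts (3.1), which excludes both a constant sequence and linear growth. Thus $m_r\to\infty$.

Define $x(t)=[x^r_{\lfloor tm_r\rfloor}]$ for $t\in\mathbb R$. Then

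$$\|x(t)-x(t')\|\le2|t-t'|^s,\qquad\|x(1)-x(0)\|\ge1, \tag{3.3}$$

and $\|x(t)-x(t')\|$ depends only on $|t-t'|$.

*Step 3: averages of the curve are solutions.* Let $\varphi\in C_c^\infty(\mathbb R)$ be a probability density and put $\bar x=\varphi*x$. We claim that

$$-\bar x'(t_0)\in\hat M\bar x(t_0)\qquad(t_0\in\mathbb R). \tag{3.4}$$

If $0\le k_r\le m_r$ and $k_r/m_r\to t$, the maps $T_r^{k_r}$ induce a nonexpansive map $S$ of $\hat E$ with $Sx(t')=x(t'+t)$ for all $t'$. It preserves distances on the curve. By Lemma 2.4 and continuity,

$$S\bar x(t_0)=\bar x(t_0+t). \tag{3.5}$$

Choose bounded representatives $(a_r)$ of $\bar x(t_0)$ and $(g_r)$ of $g:=-\bar x'(t_0)$. Put $y_r=(I+N_r)^{-1}(a_r+g_r)$. For fixed $r$, write $v_k=T_r^ka_r-y_r$. Accretivity, applied at $T_r^ka_r$ and $y_r$, gives a functional $\phi_k$ with $\|\phi_k\|\le1$, $\langle v_k,\phi_k\rangle=\|v_k\|$ and
$$\langle v_0+g_r,\phi_k\rangle\le m_r\langle v_{k-1}-v_k,\phi_k\rangle\le m_r(\|v_{k-1}\|-\|v_k\|).$$
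Let $1\le K\le m_r$, $\delta=\max_{k\le K}\|v_k-v_0\|$ and $\theta>0$. For $k\le K$ we have
$$\langle v_0,\phi_k\rangle\ge\|v_0\|-2\delta,\qquad\theta\langle g_r,\phi_k\rangle\ge\|v_0\|-\|v_0-\theta g_r\|-2\delta.$$
Averaging over $k=1,\dots,K$ yields

$$\|v_0\|\le\frac{\|v_0\|-\|v_K\|}{K/m_r}+\frac{\|v_0-\theta g_r\|-\|v_0\|}\theta+2\delta\Big(1+\frac1\theta\Big). \tag{3.6}$$

For $K=m_r$ and $\theta=1$ this gives $\|v_0\|\le5\delta+\|g_r\|$. Moreover, $\delta\le2\|a_r\|+2$, by comparison with the orbit of $x_0^r=0$. So $(y_r)$ is bounded, and we may put $v=[a_r-y_r]$.

Now take $K=\lfloor tm_r\rfloor$ with $0<t\le1$. By (3.5), $v_K$ represents $v-tg+o(t)$ as $t\to0$. Applying (3.5) to indices at which $\delta$ is attained shows that the limit of $\delta$ is $O(t)$. Pass to the limit in (3.6), then let $t\to0$, and finally let $\theta\to0$. The two difference quotients cancel, since they tend to minus and plus the derivative of the norm at $v$ in the direction $-g$.

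Hence $v=0$. As $a_r+g_r-y_r\in N_ry_r$, this proves (3.4).

*Step 4: extracting a rotation.* Let
$$V_0=\Big\{\psi*x:\ \psi\in C_c^\infty(\mathbb R;\mathbb C),\ \int\psi=0\Big\}.$$
By (3.3), these $\hat E_{\mathbb C}$-valued functions and all their derivatives are bounded. Translations form a strongly continuous isometry group on the closure of $V_0$ in the supremum norm. The dense invariant subspace $V_0$ is a core for its generator $d/dt$.

The group is not constantly the identity. Otherwise every element of $V_0$ would be constant, so $x''=0$ in distributions and $x$ would be affine, contrary to (3.3).

By Lemma 2.3 and complex conjugation, there are $\xi>0$ and a nonzero $w=\psi*x\in V_0$ with
$$\|w'+\mathrm i\xi w\|_\infty\le\tfrac18\varepsilon\xi\|w\|_\infty.$$
After multiplying $\psi$ by a small positive number, we can choose a probability density $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi\ge|\psi|$. Choose $t_0$ such that $h=w(t_0)$ satisfies $\|h\|\ge\frac12\|w\|_\infty$. Put $z=(\varphi*x)(t_0)$ and $f=-(\varphi*x)'(t_0)$.

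For $|\zeta|\le1$, the function $\varphi+\operatorname{Re}(\zeta\psi)$ is a probability density. Thus (3.4) gives
$$\big(z+\operatorname{Re}(\zeta h),\ f-\operatorname{Re}(\zeta w'(t_0))\big)\in\hat M.$$
These pairs form an $(\varepsilon/4)$-rotation of $\hat M$ with $\sigma=1/\xi$.

Finally, choose representatives of $z,f,h$ and of the pairs corresponding to a finite $(\varepsilon/4)$-net of the disc. Passing from the net to the whole disc adds at most $\varepsilon/2$ to the relative error. Hence $M_r$ has an $\varepsilon$-rotation for some $r$, a contradiction. ∎

The next lemma shows that proximal orbits are stable under errors whose partial sums are small in a Hölder seminorm.

**Lemma 3.2.** *Let $E$ be $q$-uniformly smooth, let $N$ be $m$-accretive, and let $1/q<\beta<1$. For sequences indexed by $0,\dots,\tau$, write $[x]_\beta=\max_{k\ne l}\|x_k-x_l\|/|k-l|^\beta$. Suppose that $\Delta\eta_k-\Delta x_k\in Nx_k$ for $1\le k\le\tau$, and let $p_k=(I+N)^{-k}x_0$. Then*
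$$\max_{k\le\tau}\|x_k-p_k\|\le C[\eta]_\beta^{1/q}\big([x]_\beta+[\eta]_\beta\big)^{1-1/q}\tau^\beta,$$
*where $C$ depends only on $\beta,q,\kappa_q$.*

*Proof.* Put $d=x-p$, so that $d_0=0$. Lemma 2.1 and accretivity give
$$\|d_k\|^q-\|d_{k-1}\|^q\le q\langle\Delta d_k,j_qd_k\rangle\le q\langle\Delta\eta_k,j_qd_k\rangle.$$
Sum over $k\le l$. By (2.2) and Lemma 2.5, with exponents $\beta$ and $\beta(q-1)$,

$$\|d_l\|^q\le C[\eta]_\beta[d]_\beta^{q-1}l^{\beta q}. \tag{3.7}$$

Nonexpansiveness gives $\|p_{k+l}-p_k\|\le\|p_l-p_0\|\le\|x_l-x_0\|+\|d_l\|$. Hence
$$[d]_\beta\le2[x]_\beta+C[\eta]_\beta^{1/q}[d]_\beta^{1-1/q},$$
and so $[d]_\beta\le C([x]_\beta+[\eta]_\beta)$. Substitute this in (3.7). ∎

We can now show that inertia lengthens the effective step by the factor $n^\nu$.

**Lemma 3.3.** *Under Assumption 3.1 (i)–(iii), there is $\nu_0\in(0,1/4]$ with the following property. Let $0<\nu\le\nu_0$, $\lambda L\le\nu/2$, $0\le\mu\le\nu$ and $N=\lambda M+\mu(I-c)$. Then, for all $(a,v)\in N$ and $n\ge1$,*
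$$\big\|\mathsf I(n,\mu,c,a)-(I+n^\nu N)^{-n}a\big\|\le2^{-30}n^{1+\nu}\|v\|.$$
*The number $\nu_0$ depends only on $\varepsilon,q,\kappa_q$ and a positive lower bound for the modulus of convexity.*

*Proof.* Fix $1/q<\beta<s<s'<1$, and assume that $\nu\le\min\{1/4,(s-\beta)/2\}$. Constants $C$ below depend only on the data listed in the statement.

For $1\le k\le n$, put $g_k=y_k-w_k$, $e_k=x_k-w_k$ and $f_k=0$. For $k\le0$, put $x_k=a$, $g_k=e_k=0$ and $f_k=v$. Then, for all $k\le n$,

$$g_k+f_k\in Nx_k,\qquad -g_k=\Delta w_k-\sum_{i\ge1}\alpha_i\Delta w_{k-i}. \tag{3.8}$$

Since $F$ is $2\nu$-Lipschitz, $\|e_k\|\le2\nu(\|e_k\|+\|g_k\|)$, so $\|e_k\|\le4\nu\|g_k\|$. Define
$$H=\sup_{l<k\le n}\frac{\|w_k-w_l\|}{(k-l)^s}.$$
The supremum is finite and is attained with $l\ge0$.

*Step 1: the equation on a window.* The numbers $\alpha_i$ are positive and decreasing, and $\alpha_i\le\nu i^{-1-\nu}$. Summation by parts gives
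$$\Big\|\sum_{m\le i<2m}\alpha_i\Delta w_{k-i}\Big\|\le\alpha_mHm^s.$$
Adding over $m=\tau,2\tau,4\tau,\dots$, we find for every integer $\tau\ge1$ that

$$\Big\|\sum_{i\ge\tau}\alpha_i\Delta w_{k-i}\Big\|\le C\nu H\tau^{s-1-\nu}. \tag{3.9}$$

The case $\tau=1$ shows that $\|g_k\|\le CH$ and $\|e_k\|\le C\nu H$.

Consider a window $\{k_0,\dots,k_0+\tau\}$ with $k_0+\tau\le n$. On it define $\eta$, up to a constant, by
$$\Delta\eta_k=\Delta x_k+\tau^\nu(g_k+f_k).$$
Then $\Delta\eta_k-\Delta x_k\in\tau^\nu Nx_k$. Since $1-\sum_{i<\tau}\alpha_i=\tau^{-\nu}$, equation (3.8) gives
$$\Delta\eta_k=\Delta e_k-\tau^\nu\sum_{i<\tau}\alpha_i\Delta(w_k-w_{k-i})+\tau^\nu\sum_{i\ge\tau}\alpha_i\Delta w_{k-i}+\tau^\nu f_k.$$

We sum this over $l\le\tau$ consecutive indices. The first term contributes at most $C\nu H$. By (3.9), the third contributes at most $C\nu Hl\tau^{s-1}$. The increment of $w_k-w_{k-i}$ is at most $2H\min\{i,l\}^s\le2Hl^\beta i^{s-\beta}$, so the second term contributes at most
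$$2\nu Hl^\beta\tau^\nu\sum_{i<\tau}i^{s-\beta-\nu-1}\le C\nu Hl^\beta\tau^{s-\beta}.$$
Consequently, on the window,

$$[x]_\beta\le CH\tau^{s-\beta},\qquad[\eta]_\beta\le C\nu H\tau^{s-\beta}+\tau^{1+\nu-\beta}\|v\|. \tag{3.10}$$

The term containing $v$ is absent when $k_0\ge0$.

*Step 2: a bound for $H$.* We show that, for small $\nu$,

$$H\le Cn^{1+\nu-s}\|v\|. \tag{3.11}$$

Assume that $H>0$, and choose $1\le m\le k\le n$ with $\|w_k-w_{k-m}\|=Hm^s$. Let the integer $K\ge2$ and the number $\gamma\in(0,1)$ be parameters, and let $\nu\le\gamma$. Use the window of length $\tau=Km$ that ends at $k$.

Suppose that $\tau^{1+\nu}\|v\|\le\gamma H\tau^s$. By (3.10) and Lemma 3.2, the orbit $p_l=(I+\tau^\nu N)^{-l}x_{k-\tau}$ satisfies
$$\max_{l\le\tau}\|w_{k-\tau+l}-p_l\|\le C\gamma^{1/q}H\tau^s,\qquad\operatorname{diam}\{p_0,\dots,p_\tau\}\le CH\tau^s.$$
By Remark 2.1, Lemma 3.1 applies to this orbit with exponent $s'$. It gives $\|p_\tau-p_{\tau-m}\|\le CK^{-s'}H\tau^s$. The triangle inequality, divided by $Hm^s$, now yields
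$$1\le C\gamma^{1/q}K^s+CK^{s-s'},$$
with $C$ independent of $K$ and $\gamma$. Fix $K$, and then $\gamma$, so that this inequality is false. Our supposition must then fail, so $H<\gamma^{-1}\tau^{1+\nu-s}\|v\|$. As $\tau\le Kn$, this proves (3.11).

*Step 3: conclusion.* Use the window $\{0,\dots,n\}$, on which the last term of (3.10) is absent. Lemma 3.2 and (3.11) give
$$\|x_n-(I+n^\nu N)^{-n}a\|\le C\nu^{1/q}Hn^s\le C\nu^{1/q}n^{1+\nu}\|v\|.$$
Choose $\nu_0$ to satisfy the earlier restrictions and $C\nu_0^{1/q}\le2^{-30}$. ∎

**Lemma 3.4.** *Under Assumption 3.1, let $z$ be the zero of $N=\lambda M+\mu_j(I-c)$. Then $x=\mathsf S_j(c,a)$ satisfies*
$$\|\rho(x)+\mu_j(x-c)\|\le\tfrac12\mu_j\|a-z\|,\qquad\|x-z\|\le\tfrac12\|a-z\|.$$

*Proof.* The second inequality follows from the first by (2.1). We prove the first by induction.

For $j=0$, put $F=\lambda A+\nu(I-c)$. Both $I-F$ and $J_\lambda^B(I-F)$ are $(1-\nu/2)$-Lipschitz, and the latter fixes $z$. If $x^-$ is the iterate preceding $x$, then
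$$\rho(x)+\nu(x-c)=(I-F)x^--(I-F)x.$$
Its norm is at most $2(1-\nu/2)^{n_0-1}\|a-z\|\le\frac\nu2\|a-z\|$.

Let $j\ge1$, $\mu=\mu_j$ and $D=\|a-z\|$. The first recursive call concerns the operator $N+15\mu(I-a)$. Its zero is $z'=J^N_{1/(15\mu)}a$, so $\|a-z'\|\le2D$. Put $v=\rho(a_1)+\mu(a_1-c)\in Na_1$. By induction,
$$\|v+15\mu(a_1-a)\|\le16\mu D,\qquad\|a_1-z'\|\le D.$$
Thus $\|a_1-a\|\le3D$, and

$$\|v\|\le61\mu\|a-z\|. \tag{3.12}$$

For $n=n_j$ we have $2^{14}\le\mu n^{1+\nu}\le2^{16}$. Lemma 3.3 and (2.1) give
$$\|a_2-z\|\le\Big(\frac1{1+\mu n^{1+\nu}}+2^{-30}\mu n^{1+\nu}\Big)\frac{\|v\|}\mu\le61\cdot2^{-13}D.$$
Finally, apply the argument for (3.12) to the second recursive call, which starts at $a_2$. We get $\|\rho(x)+\mu(x-c)\|\le61^2\,2^{-13}\mu D\le\frac12\mu D$. ∎

**Theorem 3.1.** *Under Assumption 3.1, the sequence $\{u_j\}$ of Algorithm 3.2 converges strongly to a point of $\Omega$. For $n\ge n_0$, the last $u_j$ completed within $n$ resolvent evaluations satisfies*
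$$\operatorname{dist}(0,Mu_j)\le\frac{\|\rho(u_j)\|}\lambda\le\frac{C\operatorname{dist}(u,\Omega)}{\lambda\,n^{1+\nu}},$$
*where $C$ depends only on $\nu$.*

*Proof.* Let $z\in\Omega$ and $D=\|u-z\|$. Put $z_j=J^M_{\lambda/\mu_j}u$ and $d_j=\|u_{j-1}-z_j\|$. Then $\|z_j-z\|\le D$ and $d_0\le2D$. By Lemma 3.4,
$$\|u_j-z_j\|\le\tfrac12d_j,\qquad d_{j+1}\le\tfrac12d_j+\|z_{j+1}-z_j\|.$$
Hence $d_j\le4D$ for all $j$. By Lemma 2.2, $z_j$ converges to a point of $\Omega$. Therefore $d_j\to0$, and $u_j$ has the same limit. Lemma 3.4 also gives
$$\|\rho(u_j)\|\le\tfrac12\mu_jd_j+\mu_j\|u_j-u\|\le6\mu_jD.$$

The number $W_j$ of resolvent evaluations in $\mathsf S_j$ satisfies $W_0=n_0$ and $W_j=2W_{j-1}+n_j$. Since $n_j\le C16^{j/(1+\nu)}$ and $16^{1/(1+\nu)}\ge4$, it follows that
$$W_0+\dots+W_j\le C16^{j/(1+\nu)}.$$
If $u_{j+1}$ is not completed within $n$ evaluations, then $n<C16^{(j+1)/(1+\nu)}$, and so $\mu_j\le Cn^{-1-\nu}$. Take the infimum over $z\in\Omega$. ∎

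We now answer Question 1.

**Theorem 3.2.** *Let $M$ be an $m$-accretive operator on a uniformly convex and $q$-uniformly smooth real Banach space.*

(i) *If $M$ is not rotation-free, then for all $n\ge1$,*
$$\frac1{6n}\le\mathcal R_n(M)\le\frac8n,\qquad\mathcal P_n(M)\ge\frac1{\sqrt{en}}.$$

(ii) *If $M$ has no $\varepsilon$-rotation, then with $\nu_0>0$ as in Lemma 3.3,*
$$\mathcal R_n(M)=O(n^{-1-\nu_0}),\qquad\mathcal P_n(M)=O(n^{-s})\quad\text{for every }s<1.$$

*Proof.* (ii) For $(z,f)\in M$, apply Theorem 3.1 with $A=0$, $B=M-f$ and $\nu=\nu_0$. Every $\lambda>0$ is admissible. Each resolvent argument is an affine combination of $u$ and earlier resolvent values, with coefficients that depend only on $\nu_0$.

Thus Algorithm 3.2, stopped at $u_j$, is a linear method, and its residual is $\rho(u_j)/\lambda$. Unused initial steps bring its length to exactly $n$. This proves the bound on $\mathcal R_n$. The bound on $\mathcal P_n$ is Lemma 3.1 with $m=1$, because a proximal orbit has diameter at most $2\|u-z\|$.

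(i) The upper bound is Theorem 1.1 for $T=J_\lambda^{M-f}$. For the lower bound, fix an $n$-step linear method with bound $C$ on $M$. Define rational functions by
$$Y_k(\xi)=1+\sum_{i<k}c_{ki}(X_i(\xi)-1),\qquad X_k(\xi)=\frac{Y_k(\xi)}{1+\mathrm it_k\xi},\qquad\Phi(\xi)=\mathrm i\xi X_n(\xi).$$
We first show that $|\Phi(\xi)|\le C$ for each $\xi>0$.

Choose $\delta>0$ with $\delta|Y_k(\xi)|\le1$ for all $k$. Take an $\varepsilon$-rotation $(\sigma,z,f,h)$. At the cost of doubling $\varepsilon$, we may replace $(z,f)$ by the graph point corresponding to $\zeta=0$. So assume that $(z,f)\in M$.

Run the method with $\lambda=\xi\sigma$ from $u=z+\operatorname{Re}(\zeta h)$, where $|\zeta|=\delta$. By (2.3), nonexpansiveness and induction,
$$x_k=z+\operatorname{Re}(X_k(\xi)\zeta h)+O(\varepsilon\|h\|),\qquad\lambda g=\operatorname{Re}(\Phi(\xi)\zeta h)+O(\varepsilon\|h\|).$$
The implied constants depend only on $\xi$ and the method. Choose the argument of $\zeta$ so that $\|\operatorname{Re}(\Phi(\xi)\zeta h)\|=\delta|\Phi(\xi)|\|h\|$. Since $\|u-z\|\le\delta\|h\|$, letting $\varepsilon\to0$ gives $|\Phi(\xi)|\le C$.

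The coefficients are real, so $|\Phi|\le C$ on the whole real line. The function $\Phi$ is bounded and holomorphic in the lower half-plane. In the upper half-plane the same holds for
$$\Phi(\xi)\prod_{k=1}^n\frac{1+\mathrm it_k\xi}{1-\mathrm it_k\xi}.$$
The product has modulus one on $\mathbb R$. The maximum principle therefore gives
$$|\Phi(\xi)|\le C\Big(\frac{2n+1}{2n-1}\Big)^n\le3C\qquad\text{for }|\xi|=\frac1{2n}.$$
Since $\Phi'(0)=\mathrm i$, Cauchy's estimate yields $1\le6nC$.

For the proximal point method, $|\Phi(\xi)|=\xi(1+\xi^2)^{-n/2}$. At $\xi=n^{-1/2}$ this is at least $(en)^{-1/2}$. ∎

In particular, an estimate at a single iteration count already implies polynomial acceleration.

**Corollary 3.1.** *In the setting of Theorem 3.2, the following are equivalent:*

(a) *$M$ is rotation-free;*

(b) *$\mathcal P_n(M)<(en)^{-1/2}$ for some $n$;*

(c) *$\mathcal R_n(M)<1/(6n)$ for some $n$;*

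(d) *$\mathcal R_n(M)=O(n^{-1-\nu})$ for some $\nu>0$.*

**Remark 3.2.** The lower bounds concern the uniform rates of Definition 2.2. They do not exclude faster convergence for one fixed step size and right-hand side, or for coefficients computed from the iterates. A linear equation in the plane, for example, is solved in finitely many steps by a Krylov method.

## 4. Illustrations

**Proposition 4.1.** *Let $M$ be $m$-accretive on $E$, and let $1<p<\infty$.*

(i) *A densely defined linear $M$ is rotation-free if and only if $-M$ generates a bounded analytic semigroup on $E_{\mathbb C}$.*

*In each of the following cases $M$ has no $\varepsilon$-rotation, for some $\varepsilon>0$ with the stated dependence.*

(ii) *$E$ is a Hilbert space and $M$ is angle-bounded [8], that is,*
$$\langle g_1-g_2,x_2-x_3\rangle\le K\langle g_1-g_3,x_1-x_3\rangle\qquad\text{for all }(x_i,g_i)\in M.$$
*Here $\varepsilon=\varepsilon(K)$.*

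(iii) *$E=L^p$, and on integrable simple functions each resolvent of $M$ agrees with the proximal map of a proper lower semicontinuous convex functional on $L^2$ and is nonexpansive in the $L^1$ and $L^\infty$ norms. Here $\varepsilon=\varepsilon(p)$.*

(iv) *$E=L^p$, $M$ is Lipschitz and Gâteaux differentiable, and for some $\vartheta<\pi/2$ all the numbers $\int(M'(x)k)\,|k|^{p-2}\bar k$, with $x\in E$ and $k\in E_{\mathbb C}$, lie in the closed sector $|\arg\zeta|\le\vartheta$. Here $\varepsilon=\varepsilon(p,\vartheta)$.*

(v) *$E=\ell_p^d$, with $p\ne2$ and $d<\infty$. Here $\varepsilon=\varepsilon(p,d)$.*

Case (iii) is the setting of completely accretive subdifferentials [5].

*Proof.* (i) If $h\ne0$ and $\|\sigma Mh-\mathrm ih\|\le\varepsilon\|h\|$, then the points $\operatorname{Re}(\zeta h)$ give an $\varepsilon$-rotation. Conversely, let $x_0,x_1,x_{\mathrm i}$ be the points of an $\varepsilon$-rotation for $\zeta=0,1,\mathrm i$. Then $h'=(x_1-x_0)-\mathrm i(x_{\mathrm i}-x_0)$ satisfies
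$$\|h'-h\|+\|\sigma Mh'-\mathrm ih\|\le4\varepsilon\|h\|.$$
So $M$ is rotation-free exactly when the operators $\sigma M-\mathrm iI$, $\sigma>0$, are uniformly bounded below. For a contraction semigroup this is the resolvent criterion for bounded analyticity [2, Section 3.7].

(ii) Take an $\varepsilon$-rotation with $\varepsilon\le1$, and rescale so that $\|h\|=1$. Write $U\zeta=\operatorname{Re}(\zeta h)$, and choose $|\zeta|=1$ with $\|U(\mathrm i\zeta)\|=1$. Monotonicity at the pairs of parameters $(\zeta,0)$ and $(\mathrm i\zeta,0)$ gives $\langle U\zeta,U(\mathrm i\zeta)\rangle=O(\varepsilon)$. Angle-boundedness at $(\zeta,\mathrm i\zeta,0)$ then gives $1\le C(1+K)\varepsilon$.

For the remaining cases we linearize by averaging. Take an $\varepsilon$-rotation and $t>0$, and put
$$\omega=(1+\mathrm it)^{-1},\qquad a=z+t\sigma f,\qquad X(\zeta)=J^M_{t\sigma}(a+\operatorname{Re}(\zeta h)).$$
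The Lipschitz map $X$ has partial derivatives almost everywhere. Let $\tilde k$ be the mean of $k=\partial_1X-\mathrm i\partial_2X$ over the square $[-\frac12,\frac12]^2$. Integrating along horizontal and vertical segments and using (2.3), we get

$$\|\tilde k-\omega h\|\le4(2+t)\varepsilon\|h\|. \tag{4.1}$$

The same computation applies to any Lipschitz map $G$ of a finite-dimensional space that satisfies the approximation (2.3) in place of the resolvent. Mollifying $G$ and passing to a limit gives a linear map $S$, in the closed convex hull of the derivatives of $G$, with

$$\|Sh-\omega h\|\le C(2+t)\varepsilon\|h\|. \tag{4.2}$$

(iii) We use an interpolation argument in the manner of Kato [14]. Choose $m\ge3$ with $1+\cos^m(\pi/m)>2^{|1-2/p|}$, and put $t=\tan(\pi/m)$. Then $\omega^m=-\cos^m(\pi/m)$.

At the cost of doubling $\varepsilon$, assume that $z$, $f$ and the real and imaginary parts of $h$ lie in a space $V$ spanned by finitely many indicators of disjoint sets of finite measure. Let $P$ be the averaging projection onto $V$, and take $G=PJ^M_{t\sigma}|_V$. This map is the $L^2$-gradient of a convex function, and it is nonexpansive in $L^1$, $L^2$ and $L^\infty$.

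Hence the map $S$ in (4.2) is self-adjoint, satisfies $0\le S\le I$, and is a contraction in $L^1$ and $L^\infty$. The norm of $I-S^m$ is at most $1$ in $L^2$, and at most $2$ in $L^1$ and $L^\infty$. By the Riesz–Thorin theorem and (4.2),
$$1+\cos^m(\pi/m)-Cm(2+t)\varepsilon\le\|I-S^m\|_{L^p\to L^p}\le2^{|1-2/p|}.$$
This bounds $\varepsilon$ from below.

(iv) The chain rule gives $h-k=t\sigma M'(X)k$ almost everywhere. Therefore
$$\int(h-k)|h|^{p-2}\bar h=t\sigma\int(M'(X)k)|k|^{p-2}\bar k+\int(h-k)\big(|h|^{p-2}\bar h-|k|^{p-2}\bar k\big).$$
The real part and the modulus of the last integrand are both comparable to $(|h|+|k|)^{p-2}|h-k|^2$. So the left side lies in a sector of half-angle $\vartheta'<\pi/2$ that depends only on $p$ and $\vartheta$.

Averaging over the square and using (4.1), we see that $1-\omega$ is within $C(2+t)\varepsilon$ of this sector. But $\arg(1-\omega)=\pi/2-\arctan t$. Fixing $t$ so that this exceeds $\vartheta'$ bounds $\varepsilon$ from below.

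(v) Suppose that $m$-accretive operators on $\ell_p^d$ have $\varepsilon$-rotations for arbitrarily small $\varepsilon$. By (4.2) and compactness, for every $m$ there is a linear contraction $S_m$ with eigenvalue $(1+\mathrm i/m)^{-1}$. A limit point $S$ of the sequence $S_m^m$ is a contraction with eigenvalue $e^{-\mathrm i}$.

Lemmens and van Gaans [17] proved that, for each linear contraction $S$ of real $\ell_p^d$ with $p\ne2$, the powers of some $S^l$, $l\ge1$, converge. Then $e^{-\mathrm i}$ would be a root of unity, which is false. ∎

**Example 4.1.** On a countable graph of bounded degree, define operators on $\ell_p$, $1<p<\infty$, by
$$(Ax)_i=\sum_{j\sim i}\psi(x_i-x_j)-b_i,\qquad Bx=\{g\in\ell_p:\ g_i\in\chi(x_i)\text{ for all }i\}.$$
Here $b\in\ell_p$, the function $\psi$ is odd, nondecreasing and Lipschitz, and $\chi$ is a maximal monotone graph in $\mathbb R$ with $0\in\chi(0)$. This includes image denoising with Huber total variation and box constraints.

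The operator $A+b+B$ is $m$-accretive in every $\ell_r$, $1\le r<\infty$, with consistent resolvents, and it is a subdifferential in $\ell_2$. Letting $r\to\infty$ shows that its resolvents are also nonexpansive in the supremum norm. Thus Proposition 4.1 (iii) and Remark 2.1 apply.

Whenever (1.1) is solvable, Algorithm 3.2 with $\nu=\nu_0$ and $\lambda L\le\nu/2$ has $\ell_p$-residual $O(n^{-1-\nu})$. The exponent depends only on $p$, and not on the graph, on $\psi$ or on $\chi$.

**Remark 4.1.** Case (v) covers every $m$-accretive operator on the four-dimensional subspace of $\ell_4$ used in the experiments of [12]. The Euclidean plane behaves differently, since it carries the rotation itself.

**Remark 4.2.** The exponent in Theorem 3.1 must depend on $\varepsilon$. Let $M$ be multiplication by $e^{\mathrm i\vartheta}$ on $\mathbb C$, with $0<\vartheta<\pi/2$. This operator is rotation-free. The bound of a linear method with all $t_k=1$ is the maximum of a polynomial on a lens with angle $2\vartheta$ at $0$. The polynomial has degree at most $n$ and derivative $1$ at $0$. By Szegő's inequality $|Q'(0)|\le Cn^{2-2\vartheta/\pi}\max|Q|$ for this lens [24], necessarily $\nu\le1-2\vartheta/\pi$.

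## 5. Conclusions

In uniformly convex and $q$-uniformly smooth spaces, approximate plane rotations are the only obstruction to improving Halpern's uniform residual rate by a resolvent method with prescribed coefficients. When they are absent, long-memory inertia gains a power of $n$, and it does so within a splitting algorithm for Lipschitz $A$.

The exponent comes from the compactness argument of Lemma 3.1. We do not determine its best value, and the constants in Algorithm 3.2 are not tuned for computation. We also leave open whether the alternative holds without $q$-uniform smoothness.
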